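# Removable Online Knapsack with Bounded Size Items: The Limits of Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the removable online unweighted knapsack problem, items are presented one at a time, packed items may be thrown away, and the knapsack should end up as full as possible. Gourvès and Pagourtzis showed how an upper bound $u$ or a lower bound $\ell$ on the item sizes improves the competitive ratio. This article asks how much further a deterministic algorithm can go if it may also take back a discarded item $r$ times in total. For all $u$ and $r$, the best ratio is $1-\Theta(1/(r+1/u))$. If $r=\lfloor\theta/u\rfloor$ with $\theta$ fixed and $u\to0$, then its distance from 1 is between $(\frac{\theta}{\theta+2}-o(1))/r$ and $(1+o(1))/r$. The ratio $\frac{r+1}{r+2}$, known to be optimal for $r\in\{1,2,3\}$ and unrestricted sizes, is unattainable for every fixed $u$ once $r$ is large enough. Given instead a lower bound $\ell<1/2$, and $r\ge1$, the best ratio is $1-\Theta((1-2\ell)/r)$.

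**Keywords:** Online Algorithms · Knapsack · Recourse · Competitive analysis.

## 1 Introduction

An online knapsack algorithm must decide the fate of each item before seeing the next one. If its decisions are final, then no deterministic guarantee is possible, even when each item is worth its size. Iwama and Taketomi proved that the right to remove packed items raises the best competitive ratio to $(\sqrt5-1)/2$ [8].

Two independent ways of going beyond this ratio concern us here. Gourvès and Pagourtzis [6] restrict the instance: when no item exceeds a small fraction $u$ of the capacity, the best ratio is roughly $1-u$. Böckenhauer et al. [2] strengthen the algorithm with *recourse*, that is, a limited right to reinsert discarded items. Fotakis et al. [4] recently combined the two for small amounts of recourse.

What can the combination achieve? One might hope that the benefits multiply, so that $r$ reinsertions divide the wasted space $u$ by $r$. We show that they only add up: within a constant factor, a size bound $u$ is worth $1/u$ reinsertions.

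**Setting and contribution.** The capacity is 1, and item $o_i$, of size $|o_i|\in(0,1]$, is disclosed in round $i$. A set $T$ has value $v(T)=\sum_{o\in T}|o|$ and *gap* $g(T)=1-v(T)$. It is feasible if $g(T)\ge0$. Let $\mathrm{OPT}_i$ be the largest value of a feasible subset of $\{o_1,\dots,o_i\}$.

Starting from $S_0=\emptyset$, the algorithm chooses in round $i$ a feasible $S_i\subseteq\{o_1,\dots,o_i\}$. This takes $|S_i\setminus(S_{i-1}\cup\{o_i\})|$ *recourse operations*, and at most $r$ are allowed over the whole instance. The instance may stop without notice, so a $\rho$-competitive algorithm must satisfy $v(S_i)\ge\rho\cdot\mathrm{OPT}_i$ in every round. All algorithms are deterministic, and their running time is unrestricted.

Let $\rho(u,r)$ be the supremum of the achievable ratios when sizes are known to be at most $u$, and call $L(u,r)=1-\rho(u,r)$ the *loss*. Section 2 establishes the following.

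- For all $u\in(0,1]$ and $r\ge0$,
$$\frac1{r+2\lceil1/u\rceil+1}\le L(u,r)\le\min\Big(u,\frac{10}r\Big).\tag{1}$$
Hence $L(u,r)=\Theta(1/(r+1/u))$.
- For fixed $\theta>0$, $r=\lfloor\theta/u\rfloor$ and $u\to0$,
$$\frac\theta{\theta+2}-o(1)\le r\,L(u,r)\le1+o(1).\tag{2}$$
Thus the coefficient of $r$ on the left of (1) is the best possible.
- For fixed $u\in(0,1]$,
$$\liminf_{r\to\infty}r\,L(u,r)\ge1+\frac1{3\lceil1/u\rceil}.\tag{3}$$
- For integers $k\ge2$ and $k/2\le r\le k-1$,
$$\frac1{2k+1}\le L(1/k,r)\le\frac1{2k-1},\tag{4}$$
where the left inequality was already known [4].

Section 3 gives the order of the loss when a lower bound on the sizes is known.

**Related work.** The case $r=0$ is the subject of [6]. For unrestricted sizes and $r\ge1$, Böckenhauer et al. [2] proved $\rho(1,r)\le\frac{r+1}{r+2}$, using an item that nearly fills the knapsack. They matched this bound for $r\le3$ and gave a non-matching algorithm for general $r$. To our knowledge, the order of the loss was left open. By (1) their bound has the right order, and by (3) it is not tight for large $r$.

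The closest work is that of Fotakis et al. [4]. For $k\ge3$ and $u\le1/k$, they obtain loss $\frac1{k+2}$ with $\lfloor k/2\rfloor$ operations. They also prove $L(u,r)\ge\frac1{2r+3}$ for $r\ge1$ and $u>\frac2{2r+3}$, and give finer bounds for $r=1$. Inequality (4) asymptotically halves the first of these bounds, with at most one more operation. Inequality (1) asymptotically doubles the second when $ru$ is large. Our Instance 1 extends their construction, and our Algorithm 3 is their algorithm with different parameters and a new analysis.

Other relaxations include randomization (see [5] for recent bounds), paid reservations [1], and buffers of bounded capacity [7].

## 2 Upper bounded item size

Every item has size at most $u$ in this section. We first analyze three algorithms (Section 2.1), and then present the instances that limit every algorithm (Section 2.2).

### 2.1 Lower bounds on the competitive ratio

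Packing every item that fits gives $L(u,r)\le u$. The algorithms below have *error* $\epsilon$, meaning that $v(S_i)\ge\mathrm{OPT}_i-\epsilon$ for all $i$. Packing an item that fits preserves this property, since $\mathrm{OPT}_i\le\mathrm{OPT}_{i-1}+|o_i|$.

Algorithms 1 and 2 are optimal as long as all the items fit together. Afterwards $\mathrm{OPT}_i>\max(1/2,1-u)$, so their loss is at most
$$\epsilon/\max(1/2,\,1-u).\tag{5}$$

Algorithm 1 is the obvious lazy rule, and only its analysis is claimed as new.

**Algorithm 1**
```
1: S ← ∅
2: for each new item o_i do
3:    if v(S) + |o_i| ≤ 1 then S ← S ∪ {o_i}
4:    if v(S) < OPT_i − ε then S ← an optimal solution   {switch}
```

A switch is expensive only if there are many small items. But small items can complete earlier solutions, which makes the subset sums dense near the capacity. We measure this density in a shrinking window, in the spirit of Schnirelmann's density arguments.

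**Theorem 1.** *For every $\epsilon\in(0,1)$ and arbitrary item sizes, Algorithm 1 has error $\epsilon$ and uses fewer than $5/\epsilon$ recourse operations.*

*Proof.* The error bound follows from line 4. Put $h_i=g(S_i)$ and $g_i=1-\mathrm{OPT}_i$, and let $t_1<\dots<t_m$ be the rounds with a switch. In these rounds the new item does not fit. The gap $h_i$ never increases, and each switch reduces it by more than $\epsilon$. Hence
$$h_{t_j-1}>(m-j+1)\epsilon.\tag{6}$$

Every disclosed item outside $S_i$ is larger than $h_i$, because optimal solutions are maximal. By (6), the items reinserted in switch $j$ are therefore larger than $(m-j+1)\epsilon$. This has two consequences.

(*i*) The last two switches cost at most $1/\epsilon+1/(2\epsilon)$ together.

(*ii*) An item $o$ is reinserted at most $|o|/\epsilon$ times.

Assume $m\ge3$, and consider only rounds $i\le t_{m-1}$. In these rounds $g_i\ge h_{t_{m-1}}>\epsilon$.

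Let $Z_i$ be the union of the intervals $(g(T)-\epsilon,g(T)]$ over all feasible $T\subseteq\{o_1,\dots,o_i\}$. Let $f_i(x)$ be the measure of $Z_i\cap[0,x]$. Clearly $Z_{i-1}\subseteq Z_i$. Moreover, adding $o_i$ to a set $T$ that witnesses $z\in Z_{i-1}$ shows that
$$z\in Z_{i-1}\text{ and }z\ge|o_i|\quad\Longrightarrow\quad z-|o_i|\in Z_i.\tag{7}$$

We define window lengths $x_i>0$ and densities $\alpha_i=f_i(x_i)/x_i\le1$. Start with $x_0=1$, so that $\alpha_0=\epsilon$. In round $i$, write $a=|o_i|$.

- If $a\ge x_{i-1}$, set $x_i=x_{i-1}$.
- If $a<x_{i-1}$ and $f_{i-1}(a)\ge\alpha_{i-1}a$, set $x_i=a$.
- Otherwise, set $x_i=x_{i-1}-a$.

Call $o_i$ *plain* in the first two cases and *shifting* in the third. The sequence $x_i$ is non-increasing, and the shifting items have total size less than 1. By (*ii*), their reinsertions cost at most $1/\epsilon$. A plain item $o_i$ has size at least $x_i$, so switch $j$ reinserts at most $1/x_{t_j}$ plain items. It remains to bound $\sum_{j\le m-2}1/x_{t_j}$.

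The density never decreases. For a shifting item, (7) gives
$$f_i(x_i)\ge f_{i-1}(x_{i-1})-f_{i-1}(a)\ge\alpha_{i-1}x_i.$$
For a plain item, we have $f_{i-1}(x_i)\ge\alpha_{i-1}x_i>0$. Since $Z_{i-1}$ lies above $g_{i-1}-\epsilon$, this forces $x_i>g_{i-1}-\epsilon$. The interval $(g_i-\epsilon,\min(g_i,g_{i-1}-\epsilon)]$ is thus contained in $[0,x_i]$, and it is contained in $Z_i\setminus Z_{i-1}$. Therefore
$$\alpha_i\ge\alpha_{i-1}+\frac{\min(\epsilon,\,g_{i-1}-g_i)}{x_i}.\tag{8}$$

For $j\le m-2$, let *period* $j$ consist of rounds $t_j+1,\dots,t_{j+1}$. It is *bad* if one of its items is shifting and does not fit at line 3, and *good* otherwise.

During a period, $\mathrm{OPT}-v(S)$ grows from 0 to more than $\epsilon$, and it does not grow when the new item fits. So the decreases $g_{i-1}-g_i$ caused by items that do not fit add up to more than $\epsilon$. In a good period $j$ these items are all plain, and (8) shows that the density grows by at least $\epsilon/x_{t_j}$. Since the density is at most 1,
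$$\sum_{j\text{ good}}1/x_{t_j}\le1/\epsilon.$$

By (6), a bad period $j$ contains a shifting item larger than $(m-j)\epsilon$. The window shrinks by the size of each such item and remains positive. If $j$ is the $p$-th bad period counted from the end, it follows that
$$x_{t_j}>(2+3+\dots+(p+1))\epsilon=p(p+3)\epsilon/2.$$
Hence
$$\sum_{j\text{ bad}}\frac1{x_{t_j}}\le\frac1\epsilon\sum_{p\ge1}\frac2{p(p+3)}=\frac{11}{9\epsilon}.$$
The total cost is at most $(\frac32+1+1+\frac{11}9)/\epsilon<5/\epsilon$. □

Taking $\epsilon=5/r$ in (5) proves the right inequality of (1) for $r>10$. For $r\le10$, that inequality is just $L(u,r)\le u$.

Next we reduce the constant 5 to nearly 1 when $u/\epsilon$ is bounded and $\epsilon$ is small. Call an item *small* if its size is at most $\epsilon$, and *large* otherwise. Let $d(S,T)$ be the number of large items in the symmetric difference $S\triangle T$. Given an integer $q\ge1$ and $\eta\in(0,1/4)$, define
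$$D_1=3q,\qquad K_j=\lceil2qD_j/\eta\rceil,\qquad D_{j+1}=D_j+(D_j+1)K_j+q.$$

**Algorithm 2**
```
 1: S ← ∅, j ← 0
 2: for each new item o_i do
 3:    if v(S) + |o_i| ≤ 1 then S ← S ∪ {o_i}
 4:    while v(S) < OPT_i − ε do
 5:       j ← j + 1
 6:       T ← a most valuable feasible set with d(S,T) ≤ K_j
 7:       if v(T) ≥ v(S) + ηε then
 8:          S ← T                                       {short move}
 9:       else if OPT_i < 1 − ε then
10:          S ← an optimal solution                     {long move}
11:       else
12:          S ← a feasible set of value at least 1 − ε
                 with the fewest large items             {final move}
```

**Theorem 2.** *For every integer $q\ge1$ and $\eta\in(0,1/4)$, there is a constant $F(q,\eta)$ such that, whenever $u\le q\epsilon$, Algorithm 2 has error $\epsilon$ and uses at most*
$$\frac1{(1-2\eta)\epsilon}+F(q,\eta)$$
*recourse operations.*

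*Proof.* Divide all sizes by $\epsilon$. The capacity becomes $C=1/\epsilon$, gaps are measured from $C$, and large items have size in $(1,q]$. Let $S_j^-$ and $S_j^+$ be the solutions before and after move $j$.

The item $o$ that triggers the first move does not fit, so $g(S_1^-)<q$. The gap never increases, short and long moves reduce it by at least $\eta$, and no move follows a final move. Thus there are at most $q/\eta+1$ moves, and the error bound follows from line 4. Also, $d(S_j^+,S_{j+1}^-)\le q$, since only additions occur between moves.

While $g(S)>1$, the set $S$ contains all disclosed small items. Indeed, they fit on arrival, and a missing one would improve the set chosen at line 6 or 10. So only large items are ever reinserted.

*Decomposing a long move.* Suppose that move $j$ is long, and write $S=S_j^-$ and $T=S_j^+$. An *exchange* is a nonempty set $E\subseteq S\triangle T$, and all its items are large. Its *gain* is $v(E\cap T)-v(E\cap S)$. Applying $E$ to a set means taking the symmetric difference with $E$. The exchange is *light* if $|E|\le K_j$ and its gain is at most $\eta/D_j$ in absolute value.

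Take a maximal family of disjoint light exchanges. Let $G$ be their total gain, and let $E_0$ be the rest of $S\triangle T$. We claim that
$$|E_0|<K_j\quad\text{and}\quad G>1-\eta.\tag{9}$$

In this round every feasible set has gap greater than 1, so changing its value by at most 1 leaves it feasible. We can therefore apply the light exchanges to $S$ one by one without losing feasibility, which gives $G<q$. Undoing them one by one from $T$ shows that $T'=S\triangle E_0$ is feasible. It follows that the gain of $E_0$, which equals $v(T')-v(S)=v(T)-v(S)-G$, lies in $(-q,q)$.

We now use the one-dimensional Steinitz argument familiar from proximity bounds [3]. List the items of $E_0$, taking an item of $T$ when the current partial gain is at most 0 and an item of $S$ otherwise. When one kind runs out, append the remaining items. All partial gains lie in $[-q,q]$.

If $|E_0|\ge K_j$, then two of the first $K_j+1$ partial gains, counting the empty one, differ by at most $2q/K_j\le\eta/D_j$. The items between them form another light exchange, contradicting maximality. So $|E_0|<K_j$. As no short move was available, $v(T')<v(S)+\eta$, whereas $v(T)>v(S)+1$. Since $G=v(T)-v(T')$, this proves (9).

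*Replaying the long moves.* Let $p$ be the number of long moves, and put
$$s=1+p(1-2\eta).$$
We show that every long or final move costs at most $C/s+4q$. This is clear if $p=0$. Otherwise, let $\tau$ be the round of the last long move, and call an item *medium* if its size is in $(1,s]$.

*Claim. If $R$ is any set of $2q$ medium items of the instance, then some subset of $R\cup\{o_1,\dots,o_\tau\}$ has gap in $[0,1]$.*

If at least $q$ items of $R$ lie outside $S_1^-$, add them to $S_1^-$ until one fails to fit. Otherwise at least $q$ of them lie inside. In that case add $o$, and remove items of $R\cap S_1^-$ until the set is feasible. Both procedures succeed because $q$ medium items have total size greater than $q$. We obtain a set $W_1$ with $0\le g(W_1)<s$ and $d(W_1,S_1^-)\le D_1$.

We now follow the moves up to the last long one, maintaining $d(W_j,S_j^-)\le D_j$.

- If move $j$ is short, put $W_{j+1}=W_j$.
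- If move $j$ is long, obtain $W_{j+1}$ by applying to $W_j$, one at a time, the exchanges of its family that are disjoint from $W_j\triangle S_j^-$. At most $D_j$ exchanges are skipped, so (9) gives $v(W_{j+1})>v(W_j)+1-2\eta$.

In both cases $d(W_{j+1},S_j^+)\le D_j+(D_j+1)K_j$, so the invariant is preserved.

Each applied exchange changes the value by at most 1, and the total increase exceeds $s-1$. The gap thus starts in $[0,s)$ and ends below 1. The first set encountered with gap at most 1 has nonnegative gap, which proves the claim.

In round $\tau$ no set has gap in $[0,1]$. By the claim, fewer than $2q$ medium items have been disclosed by then. Hence every long move produces a set with at most $C/s+2q$ large items.

The same holds for the final move if there are still fewer than $2q$ medium items at that time. Otherwise, the claim provides a candidate for line 12 with at most $4q$ medium items, and so with at most $C/s+4q$ large items.

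There are at most $p+1$ long or final moves, and $s\ge(p+1)(1-2\eta)$. The total cost is therefore at most
$$\frac C{1-2\eta}+\sum_{j\le q/\eta+1}(K_j+4q).\qquad\square$$

To deduce the right inequality of (2), fix $\eta$ and take $q=\lceil\theta\rceil$ and $\epsilon=u/((1-3\eta)\theta)$. The cost is at most $\frac{1-3\eta}{1-2\eta}\cdot\frac\theta u+F(q,\eta)$, which is below $\lfloor\theta/u\rfloor$ for small $u$. Apply (5), let $u\to0$, and then let $\eta\to0$.

Our last algorithm is meant for smaller budgets. Its rule of keeping both the smallest and the largest items comes from [4]. A *target* is a set of value in $[1-\epsilon,1]$. Equal sizes are ordered by arrival.

**Algorithm 3**
```
1: S ← ∅
2: for each new item o_i do
3:    if at most r recourse operations yield a target then
4:       move to it and reject all later items
5:    else
6:       S ← S ∪ {o_i}
7:       if v(S) > 1 then discard the (r+1)-th largest large item of S,
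            or its smallest large item if it has at most r of them
```

**Theorem 3.** *For $r\ge1$ and $\epsilon=u\max(1-ru,1/2)$, Algorithm 3 is $\frac{1-u}{1-u+\epsilon}$-competitive and uses at most $r$ recourse operations.*

*Proof.* Recourse is used only at line 4, and a target meets the claimed ratio because $\epsilon\le u$. Consider the rounds before line 4 is executed. The gap exceeds $\epsilon$, so all small items are kept. Since $u\le2\epsilon$, two large items differ by less than $\epsilon$, so line 7 restores feasibility.

The solution is optimal until the first overflow. Let $m+1$ be the number of large items at that time, and put $r'=\min(r,m)$. From then on, two properties hold.

(*a*) No $m+1$ disclosed large items fit together.

(*b*) The large items of $S$ are the $r'$ largest and the $m-r'$ smallest disclosed so far.

At the first overflow (*a*) holds, since otherwise removing small items would give a target. Suppose that a later item first violates (*a*). Then it fits with the $m$ smallest earlier large items. Replacing it by another earlier large item gives a value above 1, so this set is a target. By (*b*) it can be reached with $r'$ operations, a contradiction. Given (*a*), line 7 maintains (*b*).

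Let $h=g(S)$ and $y=h-\epsilon$. By (*a*), every large item outside $S$ is larger than $h$. Thus $h<u$ and $0<y<\epsilon$. As $v(S)>1-u$, it suffices to prove that the error is at most $\epsilon$. Suppose that it is not.

Let $Q$ consist of the $m$ largest items. Let $b_1\ge\dots\ge b_p$ be the sizes in $Q\setminus S$, and let $a_1\le\dots\le a_p$ be those of the large items in $S\setminus Q$. The differences $b_i-a_i$ are non-increasing and lie in $[0,\epsilon)$. By (*a*), their sum exceeds $\epsilon$.

The first $\min(r,p)$ differences sum to less than $y$, since otherwise making these swaps one by one would reach a target. Hence $p>r$ and
$$\epsilon<\sum_{i=1}^p(b_i-a_i)<py/r.$$
The set $S$ contains the $r$ largest items as well as those of sizes $a_1,\dots,a_p$. Therefore
$$1-h>rh+p\Big(h-\frac yr\Big)>rh+\frac{r\epsilon}y\Big(h-\frac yr\Big)=\frac{rh^2}y-\epsilon.$$
This gives $y>rh^2$, that is, $\epsilon<h(1-rh)$. But $h(1-rh)\le u(1-ru)$ if $ru\le1/2$, and $h(1-rh)\le1/(4r)<u/2$ otherwise. Both contradict the choice of $\epsilon$. □

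For $u=1/k$ and $r\ge k/2$ the ratio is $\frac{2k-2}{2k-1}$, which is the right inequality of (4).

### 2.2 Upper bounds on the competitive ratio

Both instances below depend on an integer $N$ and a tiny $\xi\in(0,1/N)$, and they use two kinds of items. A *unit* has size $1/N$ and *length* 1. A *padded* item of integer length $a\ge1$ has size $(a+\xi)/N$. A set containing a padded item is feasible exactly when its total length is at most $N-1$, whereas $N$ units fit together.

Consider an algorithm of ratio $\rho>1-1/N$, and choose $\xi$ so that $N\xi<\rho-1+1/N$. If $M$ is the largest length of a feasible set in some round, then any shorter set has ratio at most
$$\frac{M-1+N\xi}M\le1-\frac1N+N\xi<\rho.$$
So *the algorithm must hold a set of maximum length in every round.*

**Lemma 1.** *Suppose that only padded items have been disclosed, and that such an algorithm holds $b$ items of total length $N-1$. If $N$ units follow, then it uses at least $N-1-b$ further recourse operations.*

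*Proof.* The length of the solution stays at $N-1$ during the first $N-1$ of these rounds. Whenever the new unit is packed, some item must therefore leave. Thus the number of packed items grows in each round by at most the number of recourse operations. In the last round it can grow by one more. The final solution consists of $N$ units, and the bound follows. □

In what follows, $k$ is a positive integer with $u\ge1/k$, and $j\ge2$ is an integer. The case $j=2$ of the first instance appears in [4, Lemma 2].

**Instance 1** *Let $N=jk+1$. Disclose $k$ padded items of length $j$, and then $N$ units.*

**Proposition 1.** *If $u\ge1/k$ and $r<(j-1)k$, then Instance 1 gives $\rho(u,r)\le1-\frac1{jk+1}$.*

*Proof.* All sizes are at most $1/k$, since $k\xi<1$. An algorithm with a larger ratio must keep the $k$ padded items, whose total length is $N-1$. By Lemma 1 it then needs $(j-1)k$ operations. □

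Taking $k=\lceil1/u\rceil$ and $j=\lfloor r/k\rfloor+2$ proves the left inequalities of (1), (2) and (4).

The second instance makes the algorithm pay for many short items and then abandon them before the units arrive.

**Instance 2** *Let $N=3jk+3$. Disclose padded items in the following order: $k$ of length $3j$, then $j-1$ of length $3$, then one of length $4$, then one of length $3j-2$. Finish with $N$ units.*

**Proposition 2.** *If $u\ge1/k$ and $r<(3k+1)j-k$, then Instance 2 gives $\rho(u,r)\le1-\frac1{3jk+3}$.*

*Proof.* Again all sizes are at most $1/k$. Consider an algorithm with a larger ratio, and call the last two padded items *special*. Both have length 1 modulo 3, while the other padded items have lengths divisible by 3.

While the items of length 3 arrive, the maximum feasible length is $3jk$. These items have total length less than $3j$, so a set of length $3jk$ contains none of them. They are all rejected.

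When the first special item arrives, the maximum becomes
$$3jk+1=4+3(j-1)+3j(k-1).$$
A set of this length contains the special item, and reducing modulo $3j$ shows that it contains every item of length 3. This costs $j-1$ operations.

When the second special item arrives, the maximum becomes $3jk+2=N-1$. A set of this length contains both special items. Its remaining length is $3j(k-1)$, so the rest consists of $k-1$ items of length $3j$. The algorithm now holds $k+1$ items, and Lemma 1 forces $N-k-2$ further operations. The total is $(3k+1)j-k$. □

Taking $k=\lceil1/u\rceil$ and $j=\lfloor\frac{r+k}{3k+1}\rfloor+1$, and letting $r\to\infty$, proves (3). In particular, $\rho(u,r)<\frac{r+1}{r+2}$ for every fixed $u$ and all large $r$. For example, $k=1$ and $j=4$ give $\rho(1,14)\le\frac{14}{15}<\frac{15}{16}$.

## 3 Lower bounded item size

Suppose now that all sizes lie in $[\ell,1]$, and let $L'(\ell,r)$ denote the corresponding loss. Its value for $r=0$ is determined in [6], and it is zero for $\ell>1/2$. For $0<\ell<1/2$ and $r\ge1$ we prove
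$$\frac{1-2\ell}{9r}\le L'(\ell,r)\le\frac{30(1-2\ell)}r.\tag{10}$$

### 3.1 Lower bounds on the competitive ratio

For $\ell\le1/3$, the right inequality of (10) follows from $L(1,r)\le10/r$. The next theorem covers the remaining values.

**Theorem 4.** *For $1/3<\ell<1/2$ and $r\ge1$, Algorithm 1 with $\epsilon=(1-2\ell)/r$ has loss at most $2\epsilon$ and uses at most $r$ recourse operations.*

*Proof.* The loss is bounded by (5). A switch produces a set of at most two items. One of them is the new item, because the optimum has just increased. So a switch to a single item is free, and a switch to a pair costs at most 1. Feasible pairs have value in $[2\ell,1]$, an interval of length $r\epsilon$, and successive switches reach values more than $\epsilon$ apart. Hence there are at most $r$ switches to pairs. □

### 3.2 Upper bounds on the competitive ratio

**Instance 3** *Let $1/3<\ell<1/2$ and $\beta=\frac{1-2\ell}{2r+1}$. In phase $i=0,\dots,r$, disclose one item of size $2\ell+2i\beta$, followed by two items of size $\ell+(i+\frac12)\beta$.*

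**Proposition 3.** *For $1/3<\ell<1/2$ and $r\ge1$, Instance 3 gives $L'(\ell,r)\ge\frac{1-2\ell}{2r+1}$.*

*Proof.* The first item of a phase fits with no other item, and no three items fit together. So every feasible set has value in $2\ell+\beta\mathbb Z$ or value at most $1/2<2\ell-\beta$. An algorithm of ratio greater than $1-\beta$ must therefore be optimal in every round.

In phase $i$, the first item is the unique optimum on arrival. An algorithm that uses no recourse in this phase must keep it when the second item arrives. After the third item, the unique optimum consists of the second and third items. Each of the $r+1$ phases thus requires an operation. □

Since $2r+1\le3r$, this gives the left inequality of (10) for $\ell>1/3$. For $\ell\le1/3$, use Instance 3 with its parameter decreasing to $1/3$, which gives $L'(\ell,r)\ge\frac1{9r}$.

## 4 Conclusion and directions for future work

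We have determined, within constant factors, how far recourse improves the deterministic guarantees of [6] under either kind of size bound. The bounds also agree in their leading constant in two regimes: when $u=1/k$, $k/2\le r<k$ and $k\to\infty$, and when $r=\lfloor\theta/u\rfloor$ with first $u\to0$ and then $\theta\to\infty$.

We do not obtain the leading constant in general. For unrestricted sizes and large $r$, the product $r\,L(1,r)$ is only known to lie between $4/3-o(1)$ and $10$. Moreover, $F(q,\eta)$ grows very quickly with $q$, so Theorem 2 says nothing when $u$ is fixed and $r\to\infty$. It would be interesting to know whether $\limsup_{r\to\infty}r\,L(u,r)$ tends to 1 as $u\to0$. Another question is to find the least $r\ge1$ with $\rho(1,r)<\frac{r+1}{r+2}$, which now lies between 4 and 14.

## References

1. Böckenhauer, H.-J., Burjons, E., Hromkovič, J., Lotze, H., Rossmanith, P.: Online simple knapsack with reservation costs. In: STACS 2021. LIPIcs, vol. 187, pp. 16:1–16:18 (2021)
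2. Böckenhauer, H.-J., Klasing, R., Mömke, T., Rossmanith, P., Stocker, M., Wehner, D.: Online knapsack with removal and recourse. J. Comput. Syst. Sci. **155**, 103697 (2026)
3. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Trans. Algorithms **16**(1), 5:1–5:14 (2020)
4. Fotakis, D., Gourvès, L., Pagourtzis, A., Patsilinakos, P.: Leveraging recourse and size bounds for online knapsack with removable items. arXiv:2610.40290 (2026). Preliminary version in IWOCA 2026
5. Gehnen, M., Güven, K., Hächler, V., Komm, D., Královič, R.: Improved results for knapsack with removal. In: MFCS 2026. LIPIcs, vol. 386, article 51 (2026)
6. Gourvès, L., Pagourtzis, A.: Removable online knapsack with bounded size items. In: SOFSEM 2024. LNCS, Springer (2024)
7. Han, X., Kawase, Y., Makino, K., Yokomaku, H.: Online knapsack problems with a resource buffer. In: ISAAC 2019. LIPIcs, vol. 149, pp. 28:1–28:14 (2019)
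8. Iwama, K., Taketomi, S.: Removable online knapsack problems. In: ICALP 2002, pp. 293–305 (2002)
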